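# Telling Specialists from Colluders in Crowdsourcing: Efficient Inference and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When tasks call for different expertise, only a small share of the crowd may be competent on any one task, and a small coalition can outvote that share on all of them. We study binary labeling in which an adversary controls $b$ of the $n$ workers and no true label is known. Honest answers are independent, and each is correct with its own unknown probability of at least $1/2$. Let $\Phi(t,\rho)$ be the largest fraction of tasks whose collective quality can be brought down to $\rho$ by deleting $t$ workers. No scheme can guarantee an error below $\Phi(2b,0)/2$. With no further assumption on the honest workers, we give a semidefinite program that attains error $\Phi((2+\eta)b,\rho)+\alpha$ once each task and each worker takes part in order $(\alpha\eta\rho)^{-2}$ random queries.

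We then add a second round, which sends a small, unpredictable sample of tasks to all workers. Suppose that the numbers of workers and tasks are polynomially large, for fixed $\eta$. The same error is then reached in polynomial time with $O(\rho^{-2}\log(2/\alpha))$ queries per task in general, $O(\sqrt d\,\rho^{-1}\log(2d/\alpha))$ at rank $d$, and $O((\eta\rho)^{-1}\log(2d/\alpha))$ with $d$ task types. For fixed $\eta$, $\alpha<1/8$ and $d\le\rho^{-2}$, these budgets are optimal up to the logarithms among schemes whose queries do not depend on the answers, even without an adversary.

## I. Introduction

Crowdsourcing produces labels by combining many cheap, unreliable answers. Suppose that task $i\in[m]$ has label $a_i\in\{\pm1\}$ and that worker $j\in[n]$ reports it correctly with probability $F_{ij}$, called the *fidelity*. The single-coin Dawid–Skene model [2] makes $F_{ij}$ a function of the worker alone. Kim, Lee and Chung [1], following Shah and Lee Yu [3], let it depend on a task type and a worker type, each taking $d$ values. They support this *specialization model* with data from Mechanical Turk. Their paper ends by asking about fidelity matrices of higher rank with no block structure: can majority voting be beaten there, and can such generality make inference more robust?

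We address this question under a demanding form of robustness, in which some workers collude. Specialization makes collusion especially damaging. If a $1/d$ share of the crowd is competent on each task, the label has to be read from a small group that agrees internally while everyone else guesses. A coalition looks just like such a group. Indeed, a $1/d$ share of colluders can make the existing rules mislabel almost every task (Section V). The usual defense is to distrust workers who do not fit a rank-one model, but honest specialists do not fit one either.

We show that the condition $F_{ij}\ge1/2$ alone is enough to separate the two groups efficiently. Honest groups may know different things, but they do not systematically contradict each other. Our benchmark is the fraction $\Phi(t,\rho)$ of tasks whose collective quality drops to $\rho$ or below after the worst deletion of $t$ workers. A two-point argument shows that $b$ colluders can force error $\Phi(2b,0)/2$ for every $\mathbf F$ (Theorem 1). The main results are two polynomial-time algorithms with error $\Phi((2+\eta)b,\rho)+\alpha$. Both assume independent honest answers, and neither knows $b$, $\mathbf F$ or any label.

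1. **One round, no structure (Theorem 2).** A semidefinite program (SDP) handles every $\mathbf F\in[1/2,1]^{m\times n}$. The assignment is random, and the required numbers of queries per task and per worker do not grow with $m$ or $n$.
2. **Two rounds, near-optimal budgets (Theorem 3).** Suppose that $n$ and $m$ are polynomially large and that the adversary cannot foresee a random audit. For fixed $\eta$ and up to a logarithm, the budget per task is $\rho^{-2}$ for arbitrary fidelities, $\sqrt d/\rho$ at rank $d$, and $1/\rho$ with $d$ task types. No incoherence, eigengap or assortativity is assumed.

For example, take the balanced $d$-type model in which matched workers have a constant advantage and the others guess. There $O(d\log(2d/\alpha))$ queries per task give error at most $3\varepsilon+\alpha$ against $\varepsilon n$ colluders. This is the order of budget that [1], [3] use with no colluders, and error $\varepsilon-1/(2d)$ is unavoidable.

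### A. Related works

*1) Prior works on crowdsourcing systems.* For the single-coin model, a budget of order $\rho^{-1}\log(1/\alpha)$ is optimal [4]. Heterogeneous tasks with honest workers are treated in [1], [3] and, for two task types, in [5].

The closest work on collusion is by Kleindessner and Awasthi [6]. They allow almost half of the workers to behave arbitrarily when the others follow the single-coin model. Ma and Olshevsky [7] treat sparse assignments through robust rank-one matrix completion, and Traganitis and Giannakis [8] use the general Dawid–Skene model. In all three, an honest worker has the same error law on every task with a given label.

Steinhardt, Valiant and Charikar [9] tolerate even a dishonest majority. They need the requester to rate some items, and their reliable raters must be approximately monotone in the truth across all items. This excludes a specialist who guesses on most tasks. Guo and Kong [10] study a single task with symmetric experts.

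*2) Other relevant problems.* Several of our tools come from elsewhere. Grothendieck's inequality was applied to sparse data by Guédon and Vershynin [11], and semidefinite methods for corrupted nodes appear in robust community detection [12]. Our entropy filter follows the filtering principle of robust statistics [13], with conditional entropy as the score. We also use decision lists [14] of halfspaces [15], singular value thresholding [16], and a reweighting lemma of Cohen et al. [17]. The idea of checking a few items after the answers are in appears in [9], although our audit uses only the untrusted crowd. The count $2b$ reflects the familiar rule of coding theory that one error costs two erasures.

### B. Organization of the paper

Section II sets up the problem and Section III states the lower bounds. Section IV gives the algorithms and their guarantees, Section V compares them with earlier rules, and Section VI concludes. The proofs occupy Section VII and the appendices.

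### C. Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The entrywise product is $\circ$, and $\mathbf 1_S$ is the indicator vector of $S$. For a matrix $\mathbf Z$, the $i$-th row is $\mathbf Z_i$, the spectral norm is $\|\mathbf Z\|$, and the Frobenius norm is $\|\mathbf Z\|_F$. Logarithms are natural, and $\mathrm{Ent}$ is Shannon entropy. The letter $C$ denotes universal constants.

## II. Model and problem formulation

### A. Observation model

**Definition 1 (Crowd with colluders).** Fix $\mathbf a\in\{\pm1\}^m$ and $\mathbf F\in[1/2,1]^{m\times n}$, and put
$$X_{ij}=2F_{ij}-1\in[0,1],\qquad \Theta_{ij}=a_iX_{ij}.$$
The workers hold independent opinions $O_{ij}\in\{\pm1\}$ with means $\Theta_{ij}$. A *scheme* queries pairs $(i,j)$ in one or more rounds and outputs $\hat{\mathbf a}$.

The adversary knows $\mathbf a$, $\mathbf F$, all opinions, the scheme, and all queries issued so far. It does not know the scheme's future random choices. It may corrupt workers at any time, at most $b$ in total, and it chooses their answers. Other workers report their opinions. An answer cannot be changed once given. We write $B$ for the final set of corrupted workers and $H=[n]\setminus B$.

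In the $d$-type model of [1], $\mathbf X$ has at most $d$ distinct rows, whatever the reliability matrix and the type distributions.

### B. Performance metric

The *cost* of a scheme is its expected number of queries divided by $m$. Its *risk* is
$$\mathcal R=\frac1m\sum_{i=1}^m\mathbb P\{\hat a_i\ne a_i\}.$$
The collective quality of task $i$ is $n^{-1}\sum_jX_{ij}^2$. The following profile records how much of it survives when workers are deleted.

**Definition 2 (Fragility).** For $t,\rho\ge0$,
$$\Phi(t,\rho)=\max_{E\subseteq[n],\ |E|\le t}\ \frac1m\Big|\Big\{i:\ \frac1n\sum_{j\notin E}X_{ij}^2\le\rho\Big\}\Big|.$$

**Example 1 (Specialists).** Divide the workers into $d$ equal classes. Let each task have $h$ competent classes, with all $h$-subsets of classes equally frequent. Put $X_{ij}=\beta>0$ on the competent classes and $X_{ij}=0$ elsewhere. The case $h=1$ is the balanced version of the model in [3].

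A task has remaining quality at most $\beta^2/(4d)$ only if each of its classes has lost at least three quarters of its members. Deleting $9\varepsilon n/4$ workers does this to at most $3\varepsilon d$ classes. Hence
$$\Phi\big(\tfrac94\varepsilon n,\ \beta^2/(4d)\big)\le(3\varepsilon)^h.\tag{1}$$
For $h=1$ and $\varepsilon\le1/2$, we also have $\Phi(2\varepsilon n,0)=\lfloor2\varepsilon d\rfloor/d$.

## III. Information-theoretic limits

**Theorem 1 (Statistical impossibility).**

1. Fix any $\mathbf F$ and any integer $b\ge0$. Every scheme, even one that is adaptive, knows $\mathbf F$ and has unlimited cost, has $\mathcal R\ge\Phi(2b,0)/2$ for some labels and some adversary.
2. Let $b=0$, $d\ge1$, $\rho\in(0,1/2]$ and $n\ge C\rho^{-2}\log(2/\rho)$. Suppose that a scheme chooses its queries independently of $\mathbf F$ and of the answers, and has cost at most
$$\frac1{200}\min\Big\{\frac{\sqrt d}{\rho},\ \frac1{\rho^2}\Big\}.$$
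Then $\mathcal R\ge1/8$ on some instance with $\operatorname{rank}\mathbf X\le d$ and $\Phi(0,\rho)=0$. For $d=1$, this instance has identical rows.

The proof, by standard two-point and second-moment arguments, is in Appendix A. Part 1 is our benchmark for the error, and part 2 is our benchmark for the budget.

## IV. Algorithms and performance analysis

### A. An SDP for arbitrary fidelity matrices

Let $\mathcal U$ be the set of $m\times n$ matrices with entries $U_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$, where all the vectors have Euclidean norm at most one. Define the norm
$$\|\boldsymbol\Xi\|_{\mathcal U}=\max_{\mathbf U\in\mathcal U}\langle\boldsymbol\Xi,\mathbf U\rangle.$$
The members of $\mathcal U$ are the off-diagonal blocks of positive semidefinite matrices with diagonal at most one. So $\mathcal U$ has a semidefinite description, and by duality so do the balls of this norm. As is customary, we disregard numerical precision in running times.

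**Algorithm 1 (One-round inference).**

*Input:* a probability $p\in(0,1]$.

1. Query each pair independently with probability $p$. Let $\mathbf Z$ be the answer matrix, with zeros at unqueried pairs. Put $\Delta=10\sqrt{pmn(m+n)}$.
2. Minimize $\sum_jc_j^2$ over $\mathbf c\in[0,1]^n$, $\boldsymbol\lambda^\pm\in[0,1]^m$, $\mathbf U^\pm\in\mathcal U$ and entrywise nonnegative $\mathbf Y^\pm$. The constraints, for all $i,j$ and both signs $\sigma$, are
$$\lambda_i^++\lambda_i^-=1,\qquad U^\sigma_{ij}\ge\lambda^\sigma_i-c_j,\qquad\|\sigma\mathbf Z\circ\mathbf U^\sigma-\mathbf Y^\sigma\|_{\mathcal U}\le\Delta.\tag{2}$$

*Output:* for each $i$, a sign $\hat a_i=\sigma$ with $\lambda_i^\sigma\ge1/2$. If (2) is infeasible, output arbitrary labels.

Here $c_j$ measures suspicion of worker $j$, and $\lambda_i^\sigma$ measures belief in label $\sigma$. The last constraint says that, up to noise, trusted workers never lean against a believed label. They are free to be uninformative. The quadratic objective limits how much suspicion the coalition can shift onto honest workers.

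**Theorem 2 (Statistical analysis of Algorithm 1).** Let $\mathbf F\in[1/2,1]^{m\times n}$ be arbitrary, and suppose that
$$\delta:=\sqrt{\frac1{pn}+\frac1{pm}}\le1.$$
With probability at least $1-e^{-(m+n)}$, the following holds for every adversary and every $\eta\in(0,1]$. There is $G\subseteq H$ with $n-|G|\le(2+\eta)b$ such that
$$\frac1{mn}\sum_{i:\,\hat a_i\ne a_i}\ \sum_{j\in G}X_{ij}\le\frac{320\,\delta}{\eta}.\tag{3}$$
Consequently, for all $\eta,\rho\in(0,1]$,
$$\mathcal R\le\Phi\big((2+\eta)b,\rho\big)+\frac{321\,\delta}{\eta\rho}.\tag{4}$$

The proof is in Section VII-A. The quantities $pn$ and $pm$ are the expected numbers of queries per task and per worker. The algorithm uses none of $b$, $\eta$ and $\rho$.

**Remark 1 (Any minority can be tolerated).** Suppose that $X_{ij}\ge\gamma>0$ everywhere and $b=\varepsilon n$ with $\varepsilon<1/2$. For small enough $\eta$ and $\rho$, depending only on $\gamma$ and $\varepsilon$, the first term of (4) is zero. The risk then tends to zero with $\delta$.

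### B. Inference with a random audit

The algorithms of [1] begin by sending a few tasks to all workers, and a coalition can simply behave well on those tasks. We send such a sample *after* the other answers have been committed. Algorithm 1 labels the sample. These labels are then used to learn how the first-round answers should be read.

Fix $\alpha,\rho,\eta\in(0,1/2]$. We consider three cases.

| Case | Assumption on $\mathbf X$ | $\zeta$ | $k$ |
|---|---|---|---|
| (a) | none (put $d=1$) | $\theta/(4d)$ | $2^{13}/(v\rho^2)$ |
| (b) | rank at most $d$ | $\theta/(4d)$ | $2^{13}\sqrt d/(v\rho)$ |
| (c) | at most $d$ distinct rows | $\theta^2/D$ | $2^{13}/(v\rho)$ |

The remaining parameters are
$$\theta=\frac\alpha8,\quad\tau=\frac\rho{32},\quad D=(4d)^{1+2/\eta},\quad N=\Big\lceil\frac{d}{\tau^2}\log\frac{8d}\theta\Big\rceil,\quad v=\frac1{4\log(200/(\theta\zeta))}.$$

In case (c) we must group the audited tasks by type. Colluders can obstruct this by making tasks of one type look different from each other. However, all honest workers together contribute only about $\log d$ to the entropy of a task's denoised profile. The next subroutine charges any excess entropy to the workers who cause it.

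**Algorithm 2 (Entropy filter).**

*Input:* a set $I$ of $r$ tasks and a matrix $\hat{\mathbf X}\in[0,1]^{I\times[n]}$.

1. Draw $z\in[0,1)$ and $j_1,\dots,j_N\in[n]$ independently and uniformly. Put $Q_{i\nu}=\lfloor\hat X_{ij_\nu}/\tau+z\rfloor$. Start with $A=[N]$ and credits $g_\nu=1$.
2. Group the tasks by their patterns $(Q_{i\nu})_{\nu\in A}$. Call a group *small* if it has fewer than $\theta r/D$ members. If the small groups together contain at most $\theta r$ tasks, stop.
3. Otherwise, with $i$ uniform on the union of the small groups, compute
$$h_\nu=\mathrm{Ent}\big(Q_{i\nu}\mid Q_{i\nu'}:\nu'\in A,\ \nu'<\nu\big),\qquad\nu\in A.$$
Subtract from $(g_\nu)_{\nu\in A}$ the largest multiple of $(h_\nu)_{\nu\in A}$ that keeps it nonnegative. Delete from $A$ the indices with zero credit, and return to step 2.

*Output:* the groups that are not small, called *cells*.

A vector $\mathbf w\in\mathbb R^n$ is used below as a *test*. It *fires* on task $i$ if $|\langle\mathbf w,\mathbf Z_i\rangle|>2$.

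**Algorithm 3 (Two-round inference).**

*Input:* the case, and $d,\alpha,\rho,\eta$.

1. Query each pair independently with probability $p=k/n$, obtaining $\mathbf Z$.
2. Draw a uniformly random set $I$ of $r=\lfloor m/n\rfloor$ tasks. Query their remaining pairs, obtaining $\mathbf M\in\{\pm1\}^{I\times[n]}$.
3. Apply Algorithm 1 to $\mathbf M$, with sampling probability $1$, to get provisional labels $(y_i)_{i\in I}$.
4. Let $\mathbf P$ project onto the left singular vectors of $\mathbf M$ with singular value above $\sqrt r\,n^{1/4}$. Put $\hat X_{ij}=\min\{1,|(\mathbf{PM})_{ij}|\}$. Let $\mathcal S$ consist of $I$ and all sets $\{i\in I:\hat X_{ij}\ge t\}$ with $j\in[n]$ and $t\in\mathbb R$. In case (c), add the cells from Algorithm 2.
5. Start with $R=I$ and an empty list. Writing $f_i=y_i\langle\mathbf w,\mathbf Z_i\rangle$, maximize over $S\in\mathcal S$ and $\mathbf w\in\mathbb R^n$ the score
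$$\Psi(S,\mathbf w)=\sum_{i\in S\cap R}\big(\min\{f_i,16\}-2\big)-\frac{14}\theta\sum_{i\in R}(-1-f_i)_+.\tag{5}$$
This is one linear program for each $S$. If the maximum is at least $\zeta r/2$, append the maximizing $\mathbf w$ to the list, remove from $R$ the tasks on which it fires, and repeat. Otherwise stop.

*Output:* for each $i\in[m]$, the sign of $\langle\mathbf w,\mathbf Z_i\rangle$ for the first listed test that fires on $i$. If none fires, output a fair coin.

**Theorem 3 (Statistical analysis of Algorithm 3).** There is a universal constant $C_0$ with the following property. Let $\mathbf F\in[1/2,1]^{m\times n}$ satisfy the assumption of the chosen case. Put $\Lambda=2d/(\alpha\rho\eta)$ in cases (a) and (b), and $\Lambda=(2d/(\alpha\rho))^{1/\eta}$ in case (c). Suppose that $n\ge\Lambda^{C_0}$ and $m\ge n^{C_0}$. Then Algorithm 3 runs in time polynomial in $m$ and $n$. For all labels, all $b$ and every adversary,
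$$\mathcal R\le\Phi\big((2+\eta)b,\rho\big)+\alpha.$$
Its cost is at most $k+1$, which in the three cases is
$$\text{(a) }O\Big(\frac{\log(2/\alpha)}{\rho^2}\Big),\qquad\text{(b) }O\Big(\frac{\sqrt d\,\log(2d/\alpha)}{\rho}\Big),\qquad\text{(c) }O\Big(\frac{\log(2d/\alpha)}{\eta\rho}\Big).$$

The proof is in Section VII-B.

**Remark 2 (Optimality of the budgets).** The queries of Algorithm 3 do not depend on the answers, since the second round serves only to keep $I$ secret. So Theorem 1(2) applies. For fixed $\eta$ and $\alpha<1/8$, it shows that the budgets in (a) and (c) are optimal up to their logarithms. The same holds for (b) when $d\le\rho^{-2}$. For larger $d$, case (a) should be used.

## V. Comparison with the existing baseline algorithms

Take Example 1 with $h=1$, $d\ge2$ and $\beta<1$. The subset-selection rule [3] and the weighted rule of [1, Algorithm 3] first cluster the workers on pilot tasks. They then collect $l$ answers from each cluster for every other task.

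Let the coalition be a single class, so that $b=n/d$. It answers honestly on the pilot tasks, which leaves the clustering unaffected, and answers $-a_i$ afterwards. Suppose that the clustering succeeds. As $l\to\infty$, the average answer of a class, multiplied by $a_i$, tends to $-1$ for the coalition, to $\beta$ for an honest competent class, and to $0$ for the rest. Both rules select the coalition as the most biased cluster and give it the largest weight. They therefore output $-a_i$ with probability tending to one. So does majority voting on the same answers.

In contrast, Theorem 3(c) with $\eta=1/4$, together with (1), gives
$$\mathcal R\le(3\varepsilon)^h+\alpha\qquad\text{at cost}\qquad O\big(\beta^{-2}d\,(h\log(2d)+\log(1/\alpha))\big)$$
against any $\varepsilon n$ colluders, provided that $n$ and $m$ are as large as that theorem requires. For $h=1$, the attack above causes error at most $3/d+\alpha$. For $h=1$ and any $\varepsilon\le1/2$, Theorem 1(1) gives the lower bound $\varepsilon-1/(2d)$. Note that the colluders outnumber the competent workers on every task by a factor of $\varepsilon d/h$, which can be arbitrarily large.

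Case (b) concerns the model without block structure proposed at the end of [1]. Majority voting can need order $\rho^{-2}$ queries even at rank one, for instance when a $\rho$ share of the workers is perfect and the rest guess. For fixed $\alpha$, case (b) improves on this order whenever $\sqrt d\log(2d)=o(1/\rho)$, and it does so in the presence of colluders.

## VI. Conclusion

Collusion can be resisted in polynomial time without a model of who is good at what, provided that honest answers are independent and no worse than guesses. When the fidelities have low rank or few task types, a random audit also retains the savings in queries that this structure allows.

Some gaps remain. The upper bound $\Phi((2+\eta)b,\rho)$ and the lower bound $\Phi(2b,0)/2$ differ by a factor of two and in their arguments. We have not optimized the polynomial requirements on $n$ and $m$ in Theorem 3, and they are large. It is also open whether a polynomial-time scheme can reach the budgets of Theorem 3 in a single round.

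## VII. Proofs of theoretical results

We use Bernstein's inequality, Grothendieck's inequality with constant less than $2$, and the Sauer–Shelah lemma, all of which are in [18]. We also use Hoeffding's inequality, which holds for sampling with or without replacement [19].

### A. Proof of Theorem 2

*Noise.* Let $\mathbf Z^\circ$ be the answer matrix that would be obtained with no corruption, and put $\boldsymbol\Xi=\mathbf Z^\circ-p\boldsymbol\Theta$. Its entries are independent, centered and bounded by $2$, with variance at most $p$. For fixed sign vectors $\mathbf x$ and $\mathbf y$, Bernstein's inequality gives
$$\mathbf x^\top\boldsymbol\Xi\mathbf y\le2\sqrt{pmn(m+n)}+\tfrac83(m+n)$$
except with probability $e^{-2(m+n)}$. The condition $\delta\le1$ means $m+n\le pmn$, so the right side is at most $\Delta/2$. A union bound and Grothendieck's inequality give $\|\boldsymbol\Xi\|_{\mathcal U}\le\Delta$ with probability at least $1-e^{-(m+n)}$.

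This event does not involve the adversary, and the rest of the argument is deterministic. We will use that $\mathcal U$ is closed under negation and under setting rows or columns to zero.

*Feasibility.* Take $\mathbf c=\mathbf 1_B$, $\lambda_i^\sigma=\mathbf 1\{a_i=\sigma\}$, $\mathbf U^\sigma=\boldsymbol\lambda^\sigma\mathbf 1_H^\top$ and $\mathbf Y^\sigma=p\mathbf X\circ\mathbf U^\sigma$. The linear constraints in (2) hold. Since $\mathbf Z=\mathbf Z^\circ$ on the columns in $H$,
$$\sigma\mathbf Z\circ\mathbf U^\sigma-\mathbf Y^\sigma=\sigma\boldsymbol\Xi\circ\mathbf U^\sigma.$$
This is $\sigma\boldsymbol\Xi$ with some rows and columns set to zero, so its norm is at most $\Delta$.

*Few honest workers are suspected.* From now on, the variables denote an optimal solution. The feasible set is convex and contains a point with suspicion vector $\mathbf 1_B$. First-order optimality gives $\langle\mathbf c,\mathbf 1_B-\mathbf c\rangle\ge0$, that is,
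$$\sum_{j\in H}c_j^2\le\sum_{j\in B}c_j(1-c_j)\le\frac b4.$$
Let $G=\{j\in H:c_j\le1/2-\eta/8\}$. Then $|H\setminus G|\le b(1-\eta/4)^{-2}\le(1+\eta)b$, and so $n-|G|\le(2+\eta)b$.

*Errors occur only where $G$ knows little.* Fix $\sigma$. Let $S=\{i:\hat a_i=\sigma\ne a_i\}$ and $\mathbf W=\mathbf 1_S\mathbf 1_G^\top\in\mathcal U$. The norm constraint and $\mathbf Y^\sigma\ge0$ imply
$$\langle\sigma\mathbf Z,\mathbf U^\sigma\circ\mathbf W\rangle\ge-\Delta.$$
On $S\times G$ we have $\sigma Z_{ij}=-pX_{ij}+\sigma\Xi_{ij}$ and $U_{ij}^\sigma\ge1/2-c_j\ge\eta/8$. Also $\mathbf U^\sigma\circ\mathbf W\in\mathcal U$. Therefore
$$-\Delta\le-\frac{p\eta}8\sum_{i\in S}\sum_{j\in G}X_{ij}+\Delta.$$
Adding the bounds for the two signs and using $\Delta=10pmn\delta$ proves (3).

All but a fraction $\Phi((2+\eta)b,\rho)$ of the tasks satisfy $\sum_{j\in G}X_{ij}\ge\sum_{j\in G}X_{ij}^2>\rho n$. By (3), at most $320\delta m/(\eta\rho)$ of these are mislabeled. Finally $e^{-(m+n)}\le\delta$, which gives (4). ∎

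### B. Proof of Theorem 3

Call a quantity *negligible* if it is at most $\Lambda^{c_1}n^{-c_2}$ for universal constants $c_1,c_2>0$. Each of $d,k,N,1/\eta,1/\theta,1/\tau,1/\zeta$ is at most a universal power of $\Lambda$. We will compare negligible quantities with finitely many fixed products of powers of these parameters, and all the comparisons hold once $C_0$ is large. We may likewise assume that $p\le1$ and $r\ge n^5$.

The audit uses at most $rn\le m$ queries, so the cost is at most $k+1$.

*Step 1: a large set of usable workers.* The opinions on $I$ are independent given $I$. Apply Theorem 2 to them with $\eta/2$. Except with negligible probability, there is $G_1\subseteq H$ with $n-|G_1|\le(2+\eta/2)b$ such that
$$\frac1{rn}\sum_{i\in I:\,y_i\ne a_i}\ \sum_{j\in G_1}X_{ij}\quad\text{is negligible.}\tag{6}$$

In cases (b) and (c) we also need $\hat{\mathbf X}$ to be accurate on the honest columns. Except with probability $2e^{-r}$, the restriction of $\mathbf O-\boldsymbol\Theta$ to the rows in $I$ has spectral norm at most $C\sqrt r$ [18, Theorem 4.4.5]. Let a prime denote restriction to $I\times H$. Then $\mathbf M'=\mathbf O'$ and
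$$\mathbf{PM}'-\boldsymbol\Theta'=\mathbf P(\mathbf O'-\boldsymbol\Theta')-(\mathrm{Id}-\mathbf P)\boldsymbol\Theta'.$$
Since $\|\mathbf M\|_F^2=rn$, the rank of $\mathbf P$ is at most $\sqrt n$. So the first term has squared Frobenius norm at most $Cr\sqrt n$. The second term has rank at most $d$, and its spectral norm is at most $\|(\mathrm{Id}-\mathbf P)\mathbf M\|+C\sqrt r\le C\sqrt r\,n^{1/4}$. As $|\hat X_{ij}-X_{ij}|\le|(\mathbf{PM})_{ij}-\Theta_{ij}|$, we obtain
$$\frac1{rn}\sum_{i\in I}\sum_{j\in H}(\hat X_{ij}-X_{ij})^2\le\frac{Cd}{\sqrt n}.\tag{7}$$

The next lemma is proved in Appendix B.

**Lemma 1.** In case (c), Algorithm 2 executes step 3 at most $N$ times. It returns at most $D/\theta$ cells, which cover all but $\theta r$ tasks of $I$. Suppose that (7) holds. Then, with probability at least $1-\theta$ over the choices made by the filter, there are a set $G_2\subseteq H$ with $|H\setminus G_2|\le\eta b/2+2\tau n$ and a negligible fraction of *misread* tasks in $I$ with the following property. Any two tasks $i,i'$ in the same cell that are not misread satisfy $|X_{ij}-X_{i'j}|\le\tau$ for all $j\in G_2$.

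We now define a set $G\subseteq G_1$.

- In case (a), put $G=G_1$.
- In case (b), delete from $G_1$ every $j$ with $r^{-1}\sum_{i\in I}(\hat X_{ij}-X_{ij})^2>n^{-1/4}$. By (7), this deletes a negligible fraction of the $n$ workers. For each remaining $j$, the inequality $|\hat X_{ij}-X_{ij}|\le\tau$ fails on a negligible fraction of $I$.
- In case (c), put $G=G_1\cap G_2$.

In every case, $n-|G|\le(2+\eta)b+2\tau n$. Put $s_i=\sum_{j\in G}X_{ij}^2$. Call task $i$ *solid* if $s_i\ge\rho n/2$, and *weak* otherwise.

Choose $E\subseteq[n]\setminus G$ as large as possible subject to $|E|\le(2+\eta)b$. At most $2\tau n+1\le\rho n/2$ workers lie outside $G\cup E$. Hence every weak task has $\sum_{j\notin E}X_{ij}^2\le\rho n$, and
$$\frac1m|\{i\in[m]:i\text{ is weak}\}|\le\Phi\big((2+\eta)b,\rho\big).\tag{8}$$

*Step 2: useful tests exist.* Put $\mu_i(\mathbf w)=p\langle\mathbf w,\mathbf X_i\rangle$. Call $\mathbf w$ *admissible for $G$* if it is supported on $G$ and
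$$p\|\mathbf w\|_2^2\le v,\qquad\|\mathbf w\|_\infty\le v,\qquad\mu_i(\mathbf w)\ge0\ \text{ for all }i.$$
Call $R\subseteq I$ *unfinished* if it contains at least $2\theta r$ solid tasks and these form at least half of $R$. The following lemma is proved in Appendix C.

**Lemma 2.** For each $G'\subseteq[n]$ there is a family $\mathcal W(G')$ of at most $n+d+1$ vectors admissible for $G'$, depending only on $\mathbf X$, $G'$ and the parameters, such that the following holds on the events of Step 1. For every unfinished $R$, there are $S\in\mathcal S$ and $\mathbf w\in\mathcal W(G)$ with $|S\cap R|\ge\zeta r$ and with $\mu_i(\mathbf w)\ge16$ for at least a quarter of the tasks in $S\cap R$.

*Step 3: these tests have a high score.* Let $\mathbf Z^\circ$ be the uncorrupted first-round matrix. For a fixed admissible $\mathbf w$, put $\xi_i=\langle\mathbf w,\mathbf Z_i^\circ-p\boldsymbol\Theta_i\rangle$. This is a sum of independent centered terms bounded by $2v$, with total variance at most $v$. Bernstein's inequality gives $\mathbb P\{|\xi_i|>t\}\le2e^{-t/(4v)}$ for $t\ge1$. Hence
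$$\mathbb E(|\xi_i|-1)_+\le8ve^{-1/(4v)}\le\theta\zeta/200.$$
Given $I$, the variables $\xi_i$ are independent and bounded by $n$. Apply Hoeffding's inequality and a union bound over the at most $2^n(n+d+1)$ vectors of Lemma 2. Except with negligible probability, all of them satisfy
$$\sum_{i\in I}(|\xi_i|-1)_+\le\theta\zeta r/100.\tag{9}$$
In particular, (9) holds on $\mathcal W(G)$, although $G$ depends on the data.

Let $R$ be unfinished, and take $S$ and $\mathbf w$ from Lemma 2. Write $\mu_i=\mu_i(\mathbf w)$ and put
$$e_i=(|\xi_i|-1)_++2\mu_i\mathbf 1\{y_i\ne a_i\}.$$
Since $\mu_i\le(kv/n)\sum_{j\in G}X_{ij}$, the bounds (6) and (9) give $\sum_{i\in I}e_i\le\theta\zeta r/30$.

The vector $\mathbf w$ is supported on honest workers, so $f_i=y_i(a_i\mu_i+\xi_i)\ge\mu_i-1-e_i$. It follows that
$$\min\{f_i,16\}-2\ge\min\{\mu_i,16\}-3-e_i,\qquad(-1-f_i)_+\le e_i.$$
The average of $\min\{\mu_i,16\}$ over $S\cap R$ is at least $4$. Therefore
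$$\Psi(S,\mathbf w)\ge|S\cap R|-\frac{15}\theta\sum_{i\in I}e_i\ge\frac{\zeta r}2.$$
So the algorithm never stops at an unfinished set.

*Step 4: accepted tests are accurate on the audit.* An accepted test may give weight to colluders, so here we use only its score. Let $n_+$ and $n_-$ count the tasks in the current $R$ with $f_i>2$ and $f_i<-2$, respectively. By (5),
$$\zeta r/2\le\Psi\le14n_+-(14/\theta)n_-.$$
Thus $n_+\ge\zeta r/28$ and $n_-\le\theta n_+$. So the list has at most $T=\lfloor28/\zeta\rfloor$ tests, and it contradicts the provisional labels on at most $\theta r$ audited tasks. Since $|\mathcal S|=O(nr)$, the running time is polynomial.

Give the list loss $1$ on a task that it decides wrongly, $1/2$ on a task that it leaves undecided, and $0$ otherwise. The final $R$ is not unfinished. Its total loss $|R|/2$ is therefore at most $\theta r$ plus the number of weak tasks in $R$.

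A decided solid task in $I$ is wrong only if the list contradicts $y_i$ or if $y_i\ne a_i$. Each solid task of the second kind contributes at least $\rho n/2$ to the double sum in (6), so there are at most $\theta r$ of them. Altogether, the average loss on $I$ is at most $3\theta$ plus the fraction of weak tasks in $I$.

*Step 5: from the audit to all tasks.* Condition on the first round. Then $\mathbf Z$ is fixed, including the colluders' answers, while $I$ is still uniform.

Affine halfspaces cut out at most $(m+1)^{n+1}$ subsets of $m$ points in $\mathbb R^n$. Hence lists of at most $T$ tests have at most $(m+1)^{2(n+1)T}$ distinct loss vectors. There are also at most $2^n$ possible sets of weak tasks, one for each value of $G$. Consider all these loss vectors and the indicator vectors of all these sets. Each has averages over $I$ and over $[m]$ within $\theta$ of each other, except with total probability
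$$2\big(2^n+(m+1)^{2(n+1)T}\big)e^{-2\theta^2r}.$$
This is negligible because $r=\lfloor m/n\rfloor$ and $m\ge n^{C_0}$.

By Step 4 and (8), the average loss on $[m]$ is at most $\Phi((2+\eta)b,\rho)+5\theta$. The exceptional events have total probability at most $2\theta$. The risk equals the expected average loss, and $7\theta\le\alpha$. ∎

## Appendix A. Proof of Theorem 1

*Part 1.* Let $E$ attain $\Phi(2b,0)$, and let $K$ be the set of tasks with $X_{ij}=0$ for all $j\notin E$. Split $E$ into sets $E_1$ and $E_2$, each of size at most $b$. Fix $\mathbf a$, and obtain $\mathbf a'$ by negating its entries on $K$.

In the first scenario, the truth is $\mathbf a$ and the workers in $E_2$ negate their opinions on $K$. In the second, the truth is $\mathbf a'$ and the workers in $E_1$ do so. In both scenarios the potential answers are independent. On $K$, their means are $a_iX_{ij}$ for $j\in E_1$, $-a_iX_{ij}$ for $j\in E_2$, and $0$ otherwise. Off $K$, their means are $a_iX_{ij}$. So the output has the same law in both scenarios, and the two risks sum to at least $|K|/m$.

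*Part 2.* Put $s=\lfloor\min\{\sqrt d,1/(2\rho)\}\rfloor$ and $\beta^2=2s\rho\le1$. The assumed cost is at most $s/(50\rho)$.

Give each worker an independent uniform class $(u,u')\in[s]^2$. Give each task an independent uniform label and an independent uniform map $\varphi_i:[s]\to[s]$. For a worker $j$ of class $(u,u')$, put $X_{ij}=\beta\mathbf 1\{\varphi_i(u)=u'\}$. Then $\operatorname{rank}\mathbf X\le s^2\le d$. With probability at least $0.99$, every class has more than $n/(2s^2)$ members. On that event, every task has quality above $\beta^2/(2s)=\rho$.

Reveal the worker classes after the queries have been chosen. The tasks are then conditionally independent. Consider a task with $l\le s/(25\rho)$ queries. Let $P_\pm$ be the laws of its answers under the two labels, given the classes, and let $P_0$ be uniform on $\{\pm1\}^l$.

Two independent copies of $\varphi_i$ agree at $V\sim\mathrm{Binomial}(s,1/s)$ points. Expanding the squared likelihood ratio and averaging over the classes gives
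$$1+\mathbb E\,\chi^2(P_\pm\|P_0)=\mathbb E\Big(1+\frac{\beta^2V}{s^2}\Big)^{l}\le\mathbb E\,e^{0.08V}\le\exp(e^{0.08}-1)<1.09.$$
Total variation distance is at most $\frac12\sqrt{\chi^2}$. So the expected distance between $P_+$ and $P_-$ is at most $0.3$, and the task is mislabeled with probability at least $0.35$.

By Markov's inequality, the expected fraction of such tasks is at least $1/2$. The average risk is thus at least $0.175$. Discarding the event of probability $0.01$ leaves an instance with the stated properties. ∎

## Appendix B. Proof of Lemma 1

Whenever step 3 is reached, the small groups contain more than $\theta r$ tasks. Every pattern then has probability below $1/D$, and the chain rule gives
$$\sum_{\nu\in A}h_\nu\ge\log D=(1+2/\eta)\log(4d).\tag{10}$$
So each execution of step 3 deletes an index. If $A$ becomes empty, there is a single group and the filter stops. The claims about the number and coverage of the cells follow from the stopping rule.

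Now condition on all answers and on $B$. Call $\nu$ *honest* if $j_\nu\in H$, and put $\bar X_{ij}=\lfloor X_{ij}/\tau+z\rfloor$. Call $i$ *misread* if $Q_{i\nu}\ne\bar X_{ij_\nu}$ for some honest $\nu$.

Over the choice of $z$, two numbers at distance $x$ are rounded differently with probability at most $x/\tau$. By (7) and the Cauchy–Schwarz inequality, the expected fraction of misread tasks is at most $CN\sqrt d\,n^{-1/4}/\tau$. By Markov's inequality, this fraction is negligible with probability at least $1-\theta/2$. Assume that it is.

*Few honest indices are deleted.* In any execution of step 3, the random task is misread with probability at most $1/\theta$ times that fraction. Call this negligible probability $\epsilon_0$. A task that is not misread has one of at most $d$ patterns on the honest indices. Since conditioning reduces entropy,
$$\sum_{\nu\in A\text{ honest}}h_\nu\le\mathrm{Ent}\big((Q_{i\nu})_{\nu\in A\text{ honest}}\big)\le\log2+\log d+\epsilon_0N\log(2+1/\tau)\le\log(4d).$$
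By (10), the credit taken from honest indices is at most $\eta/2$ times the credit taken from the others. The others start with total credit $N_B=|\{\nu:j_\nu\in B\}|$. Hence at most $\eta N_B/2$ honest indices are ever deleted.

*From the sampled workers to all workers.* Fix $z$. For a partition $\pi$ of the distinct rows of $\mathbf X$, let $H_\pi$ be the set of $j\in H$ for which $\bar X_{ij}$ is constant on each class of $\pi$. There are at most $d^d$ partitions. By Hoeffding's inequality and the choice of $N$, the following holds with probability at least $1-\theta/2$: for $B$ and for every set $H\setminus H_\pi$, the frequency among $j_1,\dots,j_N$ is within $\tau$ of the density in $[n]$.

Let $\pi$ group the rows by the values $\bar X_{ij_\nu}$ at the surviving honest indices, and put $G_2=H_\pi$. Every surviving honest index has $j_\nu\in G_2$. Consequently
$$\frac{|H\setminus G_2|}n\le\frac{\eta N_B}{2N}+\tau\le\frac{\eta b}{2n}+2\tau.$$
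Two tasks in the same cell that are not misread lie in the same class of $\pi$. Their rounded values agree on $G_2$, so their true values there differ by at most $\tau$. ∎

## Appendix C. Proof of Lemma 2

The vectors below can be defined for any subset of the workers. We write them for $G$. Let $R$ be unfinished.

*Case (a).* The family consists of $\mathbf w=\sqrt{v/k}\,\mathbf 1_G$, which is admissible because $kv\ge1$. Every solid task has $\mu_i(\mathbf w)\ge\sqrt{kv}\,\rho/2\ge16$. Take $S=I$.

*Case (b).* We use the following result of Cohen et al. [17, Lemma 1]. For a real matrix $\mathbf A$ with $d$ columns and any $u>0$, there is a diagonal matrix $\boldsymbol\Omega$ with entries $\omega_j\in[0,1]$, at most $d/u$ of them different from $1$, such that the orthogonal projector $\boldsymbol\Pi$ onto the column space of $\boldsymbol\Omega\mathbf A$ has all diagonal entries at most $u$.

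Apply it with $u=pv$ to a matrix with rows indexed by $G$, whose columns span the rows of $\mathbf X$ restricted to $G$. Fix one such $\boldsymbol\Omega$ for each $G$. Put
$$\kappa_j=\begin{cases}\sqrt{\Pi_{jj}/(pv)}&\text{if }\omega_j=1,\\1&\text{otherwise.}\end{cases}$$
Then $\kappa_j\le1$. Since $\sum_j\Pi_{jj}\le d$, we also have $\sum_{j\in G}\kappa_j^2\le2d/(pv)$. The projector fixes $(\omega_lX_{il})_{l\in G}$, and $\sum_l\Pi_{jl}^2=\Pi_{jj}$. So whenever $\omega_j=1$,
$$X_{ij}=\sum_{l\in G}\Pi_{jl}\,\omega_lX_{il},\qquad X_{ij}^2\le\Pi_{jj}\,s_i.\tag{11}$$

The family consists of the following vectors, supported on $G$:
$$w^{(0)}_l=\frac{v\kappa_l}{\sqrt{2d}},\qquad w^{(j)}_l=\frac{\Pi_{jl}\,\omega_l}{p\kappa_j}\quad\text{for each $j$ with }\omega_j=1,\ \Pi_{jj}>0.$$
The first is admissible by the bounds on $\kappa$. For the others, $p\|\mathbf w^{(j)}\|_2^2\le\Pi_{jj}/(p\kappa_j^2)=v$. Also $|\Pi_{jl}|\le\sqrt{\Pi_{jj}\Pi_{ll}}\le\kappa_jpv$, so $\|\mathbf w^{(j)}\|_\infty\le v$. Finally, (11) gives
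$$\mu_i(\mathbf w^{(j)})=X_{ij}/\kappa_j\ge0.\tag{12}$$

For a solid task $i$, let $J_i=\{j\in G:X_{ij}>16\kappa_j+2\tau\}$. Call $i$ *peaked* if $\sum_{j\in J_i}X_{ij}^2\ge s_i/2$, and *diffuse* otherwise. A diffuse task satisfies
$$\frac{\rho n}4\le\sum_{j\in G\setminus J_i}X_{ij}^2\le16\sum_{j\in G}\kappa_jX_{ij}+2\tau n.$$
Hence $\sum_{j\in G}\kappa_jX_{ij}\ge\rho n/128$, and
$$\mu_i(\mathbf w^{(0)})\ge\frac{kv\rho}{128\sqrt{2d}}\ge16.$$
If at least half of the solid tasks in $R$ are diffuse, take $S=I$ and $\mathbf w^{(0)}$.

Otherwise $R$ contains at least $\theta r$ peaked tasks. Every $j\in J_i$ has $\kappa_j<1$, and therefore $\omega_j=1$. By (11), each peaked task satisfies $\sum_{j\in J_i}\Pi_{jj}\ge1/2$. Since $\sum_j\Pi_{jj}\le d$, some $j$ with $\Pi_{jj}>0$ belongs to $J_i$ for at least $\theta r/(2d)$ tasks $i\in R$. Take
$$S=\{i\in I:\hat X_{ij}\ge16\kappa_j+\tau\},\qquad\mathbf w=\mathbf w^{(j)}.$$
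Because $j\in G$, we have $|\hat X_{ij}-X_{ij}|\le\tau$ outside a negligible fraction of $I$. Apart from these exceptions, $S$ contains all the tasks just counted, so $|S\cap R|\ge\theta r/(4d)=\zeta r$. Apart from the same exceptions, every $i\in S$ has $X_{ij}\ge16\kappa_j$, and so $\mu_i(\mathbf w)\ge16$ by (12).

*Case (c).* For each distinct row $\mathbf x$ of $\mathbf X$ with $s=\sum_{j\in G}x_j^2\ge\rho n/2$, include
$$\mathbf w^{\mathbf x}=\sqrt{v/(ps)}\ \mathbf x\circ\mathbf 1_G.$$
It is admissible because $psv\ge kv\rho/2=2^{12}$.

By Lemma 1, at least $\theta r$ solid tasks of $R$ lie in cells. So some cell $S$ contains at least $\theta^2r/D=\zeta r$ of them. Choose one that is not misread, and let $\mathbf x$ be its row. Every task $i\in S$ that is not misread satisfies $\sum_{j\in G}x_jX_{ij}\ge s-\tau n\ge s/2$. Hence
$$\mu_i(\mathbf w^{\mathbf x})\ge\tfrac12\sqrt{psv}\ge16.$$
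Misread tasks form a negligible fraction of $I$, so this holds for at least a quarter of $S\cap R$. ∎
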